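\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\la{\lambda}
\def\de{\delta}
\def\vep{\varepsilon}
\def\pa{\partial}
\def\ov{\overline}
\def\R{\mathbb R}
\def\cA{\mathcal A}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\tl{\tilde l}

\title{Sharp time and cost of boundary control for 1-D quasilinear hyperbolic
systems with a vanishing speed under a Lie bracket condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Coron, Glass and Wang proved that, under a nonlinearity condition (H), a strictly
hyperbolic system with a vanishing characteristic speed is locally exactly
controllable from the boundary: data of $C^1$ size $\nu$ are joined in a time $T$
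by a solution of $C^1$ size $\de$. We determine how small $T$ and how large $\nu$
can be as $\de\to0$. For smooth systems satisfying their Lie bracket condition,
the best values are, up to constant factors, $T=\de^{-\kappa}|\log\de|^{\sigma}$
and $\nu=\de^{\kappa}$, and they are attained together. The exponents
$\kappa\ge1$ and $\sigma\in\{0,1\}$ are explicit, $\kappa$ can be arbitrarily
large, and the logarithm does occur. We also find the order of the optimal time
for every analytic system satisfying (H).
\end{abstract}

\noindent{\bf Keywords:} Quasilinear hyperbolic system, vanishing characteristic
speed, optimal control time, cost of control, return method

\noindent{\bf 2020 MR Subject Classification:} 35L50, 93B05, 93C20, 53C17

\section{Introduction and main results}

Near an equilibrium where no characteristic speed vanishes, a 1-D quasilinear
hyperbolic system is exactly controllable from the boundary in a fixed time
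\cite{LiRao}. For identically zero speeds, internal controls were used in
\cite{LiYu}, and a linear model which is not null controllable from the boundary
was studied in \cite{HuWang}; see \cite{WangYang} for a recent account. Transonic
flows were controlled in \cite{Gugat,Glass}. For small $BV$ entropy solutions,
control to constant states and its minimal time are characterized by a limiting
procedure in \cite{ZLH}, zero speeds being allowed. For classical solutions, the
general result is due to Coron, Glass and Wang \cite{CGW}. Their theorem estimates
neither the control time nor the size of the controllable data. This paper
determines how far it can be improved in these two respects.

We study the system
\begin{equation}\label{sys}
u_t+A(u)u_x=0,\qquad (t,x)\in[0,T]\times[0,L],
\end{equation}
near the equilibrium $0\in\R^n$, $n\ge2$. Throughout, $A$ is of class $C^\infty$
and its eigenvalues satisfy
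\[
\la_1(0)<\dots<\la_m(0)=0<\dots<\la_n(0).
\]
We choose smooth left and right eigenvectors $l_i$, $r_i$ forming dual bases
(analytic ones if $A$ is analytic). Let $\Phi_i(t)$ be the flow of $r_i$. The
index $j$ always runs over $\{1,\dots,n\}\setminus\{m\}$. As in \cite{CGW}, both
ends are controlled, so no boundary condition is imposed.

\begin{defn}
A triple $(\de,T,\nu)$ of positive numbers is \emph{admissible} if, for all
$\varphi,\psi$ of norm at most $\nu$ in $C^1([0,L])$, there is a $C^1$ solution of
\eqref{sys} with $u(0,\cdot)=\varphi$, $u(T,\cdot)=\psi$ and
$\|u(t,\cdot)\|_{C^1([0,L])}\le\de$ for all $t$. We denote by $T(\de)$ the infimum
of the $T$ such that $(\de,T,\nu)$ is admissible for some $\nu$.
\end{defn}

Theorem 1.1 of \cite{CGW} says that $T(\de)<\infty$ for all $\de>0$ under the
hypothesis
\begin{itemize}
\item[\bf(H):] there are $\alpha$, arbitrarily small in $L^\infty(0,1)$, such that
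$\la_m(z(1))\ne0$, where
\begin{equation}\label{ode}
\dot z=\sum_{j}\alpha_j(t)\,r_j(z),\qquad z(0)=0 .
\end{equation}
\end{itemize}
It is also shown there that (H) follows from the Lie bracket condition
\begin{itemize}
\item[\bf(H3):] $\nabla\la_m(0)\cdot h(0)\neq0$ for some $h$ in the Lie algebra
generated by the $r_j$.
\end{itemize}
The particular cases $h=r_j$ and $h=[r_j,r_{j'}]$ are called (H1) and (H2).

To state the results we use the coordinates $(y,s)$, $y=(y_j)_{j\ne m}$, given by
\begin{equation}\label{coord}
u=\Phi_n(y_n)\circ\dots\circ\Phi_{m+1}(y_{m+1})\circ\Phi_{m-1}(y_{m-1})\circ
\dots\circ\Phi_1(y_1)\circ\Phi_m(s)(0).
\end{equation}
Let $f_j:=\nabla s\cdot r_j$. These functions vanish on the \emph{axis} $\{y=0\}$.
Considering Taylor series at $0$, we set
\begin{align*}
\cN&:=\{(a,b):\ \la_m \text{ contains a monomial } y^\alpha s^b
       \text{ with } |\alpha|=a\},\\
\cP&:=\{(p,q):\ \text{some } f_j \text{ contains a monomial } y^\alpha s^q
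       \text{ with } |\alpha|=p-1\},
\end{align*}
and, with $\min\emptyset=\infty$,
\[
a_0:=\min\{a:(a,0)\in\cN\},\quad k:=\min\{p:(p,0)\in\cP\},\quad
p_1:=\min\{p:(p,1)\in\cP\}.
\]
Thus $k,p_1\ge2$, and (H1) means that $a_0=1$. Our main result describes the
admissible triples up to constants.

\begin{thm}\label{thm1}
Assume \emph{(H3)}. Let $\kappa:=\min\{a_0,p_1,k/2\}$. Let $\sigma:=1$ if
$p_1<\min\{a_0,k/2\}$, and $\sigma:=0$ otherwise. Then $\kappa<\infty$, and there
are $c,C>0$ such that, for all small $\de>0$:
\begin{itemize}
\item[\rm(i)] if $T\ge C\de^{-\kappa}|\log\de|^\sigma$ and $\nu\le c\de^\kappa$,
then $(\de,T,\nu)$ is admissible;
\item[\rm(ii)] if $(\de,T,\nu)$ is admissible, then
$T\ge c\de^{-\kappa}|\log\de|^\sigma$ and $\nu\le C\de^\kappa$.
\end{itemize}
\end{thm}

The optimal time can be found in more degenerate situations. We write $\asymp$ for
equality up to factors bounded above and below as $\de\to0$.

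\begin{thm}\label{thm2}
{\rm(i)} Assume that $k<\infty$ and $\cN\neq\emptyset$. Set
\[
d:=\min_{\cN}(a+b),\qquad \mu:=\inf_{\cN}\frac{a+kb}{1+b},\qquad
\rho:=\min_{(p,q)\in\cP,\ p<k}\Big(k-\frac{k-p}{q}\Big).
\]
Let $\sigma:=1$ if $d\le\rho<\mu$ and every pair attaining $\rho$ has $q=1$, and
$\sigma:=0$ otherwise. Then
\[
T(\de)\asymp\de^{-\kappa}|\log\de|^\sigma,\qquad
\kappa:=\max\{d,\min\{\mu,\rho\}\}.
\]
{\rm(ii)} If $k=\infty$, $A$ is analytic and \emph{(H)} holds, then $a_0<\infty$
and $T(\de)\asymp\de^{-a_0}$.
\end{thm}

Every analytic system satisfying (H) falls under (i) or (ii). The next proposition
relates the exponents to Lie brackets.

\begin{prop}\label{brackets}
The number $k$ is the least length of an iterated bracket $h$ of the $r_j$ such
that $l_m(0)h(0)\ne0$. If \emph{(H3)} holds and \emph{(H1)} fails, then
$g:=\nabla\la_m(0)\cdot r_m(0)\neq0$, $k$ is the least length of a bracket
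satisfying \emph{(H3)}, and the two definitions of $(\kappa,\sigma)$ agree.
\end{prop}

\begin{proof}
Give weight $1$ to $y$ and weight $k$ to $s$ (any integer weight if $k=\infty$).
As a derivation, $r_j$ lowers the weighted order of a Taylor series by at most
$1$. Hence $r_{j_1}\cdots r_{j_q}s(0)=0$ for $q<k$, and brackets $h$ of length
less than $k$ satisfy $l_m(0)h(0)=hs(0)=0$.

Suppose that $k<\infty$ and that this also holds for length $k$. Exchanging two
adjacent letters in $r_{j_1}\cdots r_{j_k}s(0)$ produces, after moving brackets to
the left, terms $h\,r_{j'_1}\cdots r_{j'_q}s(0)$, where $h$ has length $k-q\ge2$.
They vanish, since $h(0)$ is a combination of the $r_j(0)$ and $q+1<k$. So every
word of length $k$ gives the same value as an increasing word, namely
$\pa_y^\alpha s(0)=0$. But $\pa_y^\alpha f_j(0)$, $|\alpha|=k-1$, is the value of
such a word. This contradicts the definition of $k$.

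If (H3) holds and (H1) fails, then $\nabla\la_m(0)=g\,l_m(0)\neq0$, which gives the
claim on $k$. Moreover $d=1$ and $\mu=\min\{a_0,k/2\}$. In the definition of
$\rho$, a pair $(p,1)$ contributes $p$, and a pair with $q\geq2$ contributes more
than $k/2$. The last claim follows.
\end{proof}

\begin{rem}
Under (H3), steering all data of size $\nu$ requires solutions of size
$c\nu^{1/\kappa}$, however long the time. The cost is linear if and only if (H1) or
(H2) holds, and then $T(\de)\asymp1/\de$. If the shortest bracket in (H3) has
length $3$ or $4$, then $\sigma=0$ and $\kappa=3/2$ or $2$. From length $5$ on, the
length no longer determines the exponents; see Section \ref{models}.
\end{rem}

\begin{rem}
The upper bound on $\nu$ is proved with affine data, so it persists if the data are
measured in any $C^N$ norm. The lower bound on $T$ uses targets which are small in
$C^1$ only, and we do not claim it for stronger norms. We do not determine the
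best $\nu$ when (H3) fails.
\end{rem}

For the upper bound on $T$ we follow the scheme of \cite{CGW}, an instance of the
return method \cite{Coron}: simple waves lead to a state where $\la_m\neq0$, the
construction of \cite{LiRao} is applied there, and the waves are undone. We have to
count the waves, and to obtain estimates uniform over times which may be much
longer than $1/\de$. When $\sigma=1$ these estimates lose a power of $\de$, and we
first use other waves to damp the data. For the converse we show that wave
interactions cannot produce all $C^1$ targets while the $m$-characteristics stay in
the domain, and that large data break before these characteristics can leave.

In what follows $\de$ is small, and $c,C$ are positive constants independent of
$\de$ unless otherwise stated. We use the classical theory of $C^1$ solutions of
the Cauchy problem: local existence, uniqueness in domains of determinacy,
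continuation under a $C^1$ bound, and the equations for first derivatives along
characteristics \cite{Hormander,LiYuBook}.

Section 2 constructs the reference trajectories and Section 3 perturbs them.
Section 4 contains the two obstructions. The theorems are proved in Section 5 and
illustrated in Section 6. Appendix A computes the exponents.

\section{Construction of the reference trajectories}

\begin{defn}
An \emph{arc} is a curve $t\in[0,1]\mapsto\Phi_j(t\bar t\,)(u^0)$ with $j\ne m$ and
$|\bar t\,|\le2\de$. A \emph{chain} is a sequence of arcs, each starting at the end
of the previous one. By \eqref{coord}, $(0,s)$ and $(y,s)$ are joined, for
$|y|\le2\de$, by $n-1$ \emph{coordinate arcs}, on which $s$ is constant. A
\emph{cycle} leaves the axis by coordinate arcs, follows one more arc, and returns
to the axis by coordinate arcs.
\end{defn}

In the next three propositions we assume that $k<\infty$ and $\cN\ne\emptyset$. Fix
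an integer $N_0\ge kd$ such that the pairs attaining $\rho$ satisfy $p+q\le N_0$.
For $s\ge0$ let
\[
V(\de,s):=\!\!\sum_{\cP,\ p+q\le N_0}\!\!\de^ps^q,\qquad
\Lambda(\de,s):=\!\!\sum_{\cN,\ a+b\le N_0}\!\!\de^as^b,\qquad
\tau(\de,s):=\int_0^s\frac{ds'}{V(\de,s')} .
\]
The function $V$ plays the role of the polynomial of Nagel, Stein and Wainger
\cite{NSW}. The integral $\tau$ measures the complexity of the axis as a
sub-Riemannian path, a notion estimated in general by Jean \cite{Jean}. We prove
directly the little that we need.

\begin{prop}\label{sizes}
Fix $R\ge1$. Uniformly for $|s|\le R\de$,
\[
\max_{j,\ |y|\le R\de}\big(\de|f_j|+\de^2|\pa_yf_j|\big)(y,s)
\asymp\max_{j,\ |y|\le\de}\de|f_j(y,s)|\asymp V(\de,|s|).
\]
Uniformly for $\de^k\le s\le\de$,
\[
\max_{|y|\le R\de,\ |s'|\le Rs}|\la_m(y,s')|
\asymp\max_{|y|\le\de}|\la_m(y,s)|\asymp\Lambda(\de,s).
\]
\end{prop}

\begin{proof}
Replace $f_j$ and $\la_m$ by their Taylor polynomials of degrees $N_0-1$ and $N_0$.
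The errors are $O(\de^{N_0+1})$, whereas $V\ge\de^k$ and $\Lambda\ge\de^{kd}$. By
equivalence of norms, the maximum of a polynomial $|\sum c_\alpha(s)y^\alpha|$ over
$|y|\le\de$ or $|y|\le R\de$ is comparable to $\sum|c_\alpha(s)|\de^{|\alpha|}$.
The same sum controls $\de\pa_y$ of the polynomial. Finally, for small $s$, each
$|c_\alpha(s)|$ is comparable to the modulus of its lowest monomial.
\end{proof}

\begin{prop}\label{climb}
Let $0\le s_0\le s_1\le\de$. For either sign, $(0,\pm s_0)$ is joined to
$(0,\pm s_1)$ by a chain of at most $C(1+\tau(\de,s_1))$ arcs contained in
$\{|y|\le2\de,\ |s|\le s_1\}$.
\end{prop}

\begin{proof}
We treat the sign $+$. Let $s_0\le\bar s\le s_1$ and $V_0:=V(\de,\bar s)$. Go from
$(0,\bar s)$ to a point $(y,\bar s)$, $|y|\le\de$, where $\de|f_j|\ge cV_0$ for
some $j$. Follow $\pm\de r_j$ for a small time $c_1$, with the sign which increases
$s$. Since $|\dot s|\le CV\le C(V_0+|s-\bar s|)$, we have $V\le CV_0$ along this
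arc. By Proposition \ref{sizes}, the derivative of $\de f_j$ along it is $O(V_0)$.
Hence $\dot s\ge cV_0/2$ if $c_1$ is small enough. Now return to the axis. This
cycle increases $\tau(\de,s)$ by at least a fixed constant. Repeat it, shortening
the last cycle so as to stop at $s_1$.
\end{proof}

Reaching the level $s$ thus takes about $\tau$ waves, after which the $m$-th family
can be made to cross the domain in a time of order $1/\Lambda$. The best compromise
is given by the following proposition, proved in Appendix A.

\begin{prop}\label{Theta}
With $\kappa,\sigma$ as in Theorem \ref{thm2}{\rm(i)},
\[
\Theta(\de):=\min_{\de^k\le s\le\de}\Big(\tau(\de,s)+\frac1{\Lambda(\de,s)}\Big)
\asymp\de^{-\kappa}|\log\de|^\sigma .
\]
\end{prop}

We now drop the assumptions on $k$ and $\cN$, and rescale the unknown. Fix a real
number $\omega$ with $1\le\omega\le\min\{a_0,p_1,k/2\}$; the value $\omega=1$ is
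always allowed. Let
\[
\vep:=\de^\omega,\qquad U=(Y,S):=(y/\de,\ s/\vep),
\]
where $S$ is the $m$-th component of $U$. Estimates on functions of $U$ are meant
in $C^3$ on any fixed bounded set. By Taylor's formula and the choice of $\omega$,
\begin{equation}\label{small}
\la_m=O(\vep),\qquad \de f_j=O(\vep^2).
\end{equation}
In these coordinates $\de r_j=e_j+O(\de)$, and its $S$-component is $O(\vep)$.
System \eqref{sys} becomes
\begin{equation}\label{sysU}
U_t+\cA(U)U_x=0 .
\end{equation}
Since $ds\circ A=\la_m\,ds+\sum_j(\la_j-\la_m)f_jl_j$, the $m$-th row of $\cA$ is
the form
\begin{equation}\label{row}
\mathbf a=\la_m\,dS+\frac1\vep\sum_j(\la_j-\la_m)f_j\,l_j,
\qquad\text{where } l_j=\de\,(dY_j+O(\de)).
\end{equation}
In the coordinates $(y,s)$ the matrix of the system equals
$D:=\operatorname{diag}(\la_i(0))$ at the origin. In the rows $j\ne m$, rescaling
only multiplies the $m$-th entry by $\vep/\de\le1$. Therefore
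\begin{equation}\label{struct}
\cA=D+O(\de),\qquad \mathbf a=O(\vep).
\end{equation}
For a matrix $B$ near $D$, let $\tl_i(B)$ be its $i$-th left eigenvector, with
$i$-th entry $1$. If the $m$-th row $e_mB$ vanishes, then $\tl_m(B)=e_m$. Hence
\begin{equation}\label{lm}
\tl_m(B)=e_m+e_mB\,\mathcal K(B)\qquad\text{with $\mathcal K$ smooth.}
\end{equation}

The following is a rescaled form of \cite[Proposition 2.1]{CGW}. From now on all
chains lie in a fixed bounded set of values of $U$.

\begin{prop}\label{traj}
There is $T_0>0$ with the following property. To a chain of $P$ arcs corresponds a
smooth solution $\ov U=(\ov Y,\ov S)$ of \eqref{sysU} on $[0,PT_0]\times[-2,L+2]$
with $\|\ov U(t,\cdot)\|_{C^2}\le C$ and $|\ov S_x|\le C\vep$. For
$(l-1)T_0\le t\le lT_0$ it takes its values in the $l$-th arc. At the two ends of
this time interval it is identically equal to the corresponding ends of the arc.
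\end{prop}

\begin{proof}
Let $\Gamma$ be an arc of the $j$-th family, say with $\la_j<0$. Take
$\ov U=\Gamma(\vartheta)$, where $\vartheta_t+\la_j(\Gamma(\vartheta))\vartheta_x=0$
on $\R$, and $\vartheta(0,\cdot)$ is a fixed smooth monotone function equal to $0$
for $x\le L+3$ and to $1$ for $x\ge L+4$. As $\la_j\circ\Gamma=\la_j(0)+O(\de)$ in
$C^3$, the function $\vartheta$ stays smooth and bounded in $C^2$ on any fixed time
interval. After a fixed time it equals $1$ on $[-2,L+2]$. The case $\la_j>0$ is
symmetric. It remains to concatenate these waves.
\end{proof}

\section{Perturbation of the trajectories}

In this section, distances are those of $C^1([0,L])$ for the unknown $U$.

\begin{prop}\label{stab}
Let $\ov U$, defined for $0\le t\le T_1$, be constant or given by Proposition
\ref{traj}. Let $U^0$ be at distance at most $\eta$ from $\ov U(0,\cdot)$. If
$Ce^{C\vep T_1}\eta\le1$, there is a $C^1$ solution of \eqref{sysU} on
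$[0,T_1]\times[0,L]$ which starts from $U^0$ and stays within $Ce^{C\vep t}\eta$ of
$\ov U(t,\cdot)$.
\end{prop}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,L+1]$ and supported in
$(-2,L+2)$. Extend $U^0-\ov U(0,\cdot)$ to a function supported in $[-1,L+1]$, of
$C^1$ norm at most $C\eta$. With this initial datum, solve on $\R$
\begin{gather*}
v_t+Bv_x+F=0,\\
B:=D+\chi\,(\cA(\ov U+v)-D),\qquad F:=\chi\,(\cA(\ov U+v)-\cA(\ov U))\ov U_x .
\end{gather*}
Then $U=\ov U+v$ solves \eqref{sysU} where $\chi=1$. Let
$N(t):=\sup_{t'\le t}\|v(t',\cdot)\|_{C^1(\R)}$, $\tl_i=\tl_i(B)$ and
$Z_i:=(\tl_iv,\tl_iv_x)$. Denoting by a dot the derivative along the $i$-th
characteristics of $B$, we have
\begin{equation}\label{Z}
\dot Z_i=\big(\dot{\tl}_iv-\tl_iF,\ \ \dot{\tl}_iv_x-\tl_iB_xv_x-\tl_iF_x\big).
\end{equation}
Suppose that $N\le1$. By \eqref{struct} and \eqref{lm}, the right-hand side is
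$O(\de N)$, and it is $O(\vep N)$ for $i=m$. It vanishes outside $[-2,L+2]$, an
interval in which the characteristics of the other families spend a bounded time.
Hence
\[
N(t)\le C\eta+C\de N(t)+C\vep\int_0^tN .
\]
Gronwall's inequality and continuation conclude the proof.
\end{proof}

Next we carry out the construction of Li and Rao \cite{LiRao} with uniform
constants.

\begin{prop}\label{LR}
Let $\ov U$ be a constant state with $\la:=|\la_m(\ov U)|\ge c_0\vep$, $c_0>0$.
There is $\eta_0>0$, depending on $c_0$ but not otherwise on $\de$, such that any
two data within $\eta_0$ of $\ov U$ are joined, in any time $T_2\ge9L/\la$, by a
solution staying within distance $1$ of $\ov U$. The smallness required of $\de$
does not depend on $c_0$.
\end{prop}

\begin{proof}
Here constants may depend on $c_0$. By \eqref{small}, all speeds have modulus at
least $\la/2$ in a ball $|U-\ov U|\le c$. Let $t_*:=3L/\la\asymp1/\vep$. The system
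is invariant under $(t,x)\mapsto(-t,L-x)$. So Proposition \ref{stab} gives
solutions for $|t|\le t_*$ and for $|t-T_2|\le t_*$, within $C\eta_0$ of $\ov U$,
which take the prescribed values at $t=0$ and $t=T_2$. Their traces $b$ on $x=0$
satisfy
\[
|b-\ov U|+|b'|\le C\eta_0,\qquad |b_m'|\le C\vep\eta_0 .
\]
The gap between the two time intervals is at least $t_*$. Hence $b$ extends to a
function in $C^1(\R)$ with the same bounds.

Solve \eqref{sysU} with $U(\cdot,0)=b$, taking $x$ as the evolution variable. Let
$w_i:=\tl_i(\cA)U_x$. On $x=0$ we have $w_i=-\tl_ib'/\la_i=O(\eta_0)$, by
\eqref{lm}. Along characteristics,
\begin{equation}\label{w}
\dot w_i=\dot{\tl}_iU_x-\tl_i\,\pa_x(\cA(U))\,U_x .
\end{equation}
This is $O(|w|^2)$, and $O(\vep|w|^2)$ for $i=m$. Thus $dw_i/dx=O(|w|^2)$ for every
$i$, as long as $U$ stays in the ball. For small $\eta_0$ the solution therefore
exists up to $x=L$, with $|w|+|U-\ov U|\le C\eta_0$. Every characteristic crosses
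$[0,L]$ in a time less than $t_*$. By uniqueness, $U$ takes the prescribed values
at $t=0$ and $t=T_2$.
\end{proof}

When $\sigma=1$, the chain of Proposition \ref{climb} lasts for a time of order
$|\log\de|/\vep$, and Proposition \ref{stab} loses a power of $\de$. We make up for
this loss beforehand.

\begin{prop}\label{damp}
Assume that $\omega=p_1<\min\{a_0,k/2\}$. There are $\eta_1>0$, independent of
$\de$, and an infinite chain starting from $0$ with the following properties. It
lies in $\{|Y|\le2,\ |S|\le C\de\}$. It consists of blocks of at most $C/\vep$
arcs, which begin and end on the axis. Along the trajectory of any block, a datum
at distance $\eta\le\eta_1$ from the first state is driven by Proposition
\ref{stab} to within $\eta/2$ of the last state.
\end{prop}

\begin{proof}
We have $a_0\ge p_1+1$ and $k\ge2p_1+1$. So \eqref{small} improves to
\[
\la_m=\vep\,(gS+O(\de)),\qquad \de f_j=\vep^2\,(SP_j(Y)+O(\de)),
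\]
where $g=\nabla\la_m(0)\cdot r_m(0)$ and the $P_j$ are fixed polynomials, not all
zero. By \eqref{row},
\begin{equation}\label{row2}
\mathbf a=\vep S\,\Pi(Y)+O(\vep\de),\qquad
\Pi:=g\,dS+\sum_j\la_j(0)P_j(Y)\,dY_j .
\end{equation}

Choose $j$, $|Y^0|\le1$, a sign and a small $c_1$ such that
$\pm\int_0^{c_1}P_j(Y^0\pm te_j)\,dt=-\beta<0$. Consider the cycle which goes to
$Y=Y^0$, follows $\pm\de r_j$ during the time $c_1$, and returns to the axis. A
coordinate arc of the $i$-th family lies in the subspace
$\{y_{i'}=0\text{ for }i'>i\}$. There $r_i=\pa_{y_i}$, so $f_i=0$ and $P_i=0$.
Hence the integral of $\sum P_j\,dY_j$ over the cycle is $-\beta+O(\de)$. For
$|S|\le1$ the cycle changes $S$ into $(1-\beta\vep)S+O(\vep\de)$. Repeating it from
$0$, we therefore keep $|S|\le C\de$. A block consists of $\lceil K/\vep\rceil$
cycles, with $K\ge1$ to be chosen. Its duration is at most $CK/\vep$.

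We use the notation of the proof of Proposition \ref{stab}, with $N$ evaluated at
the end of the block. Then $N\le C_K\eta$. Let $\zeta:=\de+N$. Where $\chi=1$ we
have $|S|+|S_x|+|S_t|\le C\zeta$. So $\la_m(U)$, $\mathbf a(U)$, $\tl_m-e_m$ and
their first derivatives in $(t,x)$ are $O(\vep\zeta)$ there. In particular, if
$K\zeta$ is small, an $m$-characteristic which ends in $[0,L]$ stays in $[-1,L+1]$
during the block. In that region \eqref{row2} gives, with one $x$-derivative,
\[
F_m=-\vep Gv_m+O(\vep\zeta N),\qquad G:=-\Pi(\ov Y)\ov U_x .
\]
Thus \eqref{Z} becomes
\[
\dot Z_m=\vep\begin{pmatrix}G&0\\ G_x&G\end{pmatrix}Z_m+O(\vep\zeta N).
\]
Now $\ov S_x=O(\vep)$ and $\pa_t\ov Y_j=-\la_j(0)\pa_x\ov Y_j+O(\de)$. So
$G=\sum_jP_j(\ov Y)\dot{\ov Y}_j+O(\de)$ along the characteristic. Since $\ov U$
runs through the block along this curve, $\vep\int G\,dt=-\beta K+O(K\de)$. As
$G_x$ is bounded, the resolvent of the triangular system over the block has norm at
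most $CKe^{-\beta K/2}$.

For $j\ne m$, a $j$-characteristic which ends in $[0,L]$ starts outside the support
of $v(0,\cdot)$. Hence $|Z_j|\le C\de N$ at its end. Altogether, the final distance
is at most
\[
\big(CKe^{-\beta K/2}+C_K(\de+\eta)\big)\eta .
\]
Choose $K$ large, and then $\de$ and $\eta_1$ small.
\end{proof}

\section{Two obstructions}

Let $u$ solve \eqref{sys} with $\|u(t,\cdot)\|_{C^1}\le\de$, and let $\gamma$ be an
$m$-characteristic. Then $z(t):=u(t,\gamma(t))$ satisfies
\begin{equation}\label{hor}
\dot z=\sum_j\alpha_jr_j(z),\qquad \alpha_j=(\la_m-\la_j)\,l_ju_x=O(\de).
\end{equation}
The first obstruction says that some such characteristic has to move. This cannot
be read from the linearized system, because $\nu$ may be much smaller than $\de$ and
waves of the other families create $m$-waves when they interact. The proof selects
a scale at which $z$ is nearly affine, an idea from quantitative differentiation
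(see \cite{Dorronsoro}). It then uses the Jacobian structure of the interaction
terms, as in compensated compactness \cite{Tartar}.

\begin{prop}\label{trap}
If $(\de,T,\nu)$ is admissible, then \eqref{ode} has a solution on some interval
$[0,T']\subset[0,T]$ with $|z|\le\de$, $|\alpha|\le C\de$ and
$\int_0^{T'}|\la_m(z)|\,dt\ge L/8$.
\end{prop}

\begin{proof}
Suppose not. Let $u$ be any solution with $u(0,\cdot)=0$ and
$\|u(t,\cdot)\|_{C^1}\le\de$. By \eqref{hor}, the $m$-characteristics issued from
$L/4$ and $3L/4$ move by less than $L/8$. So, for $0\le h\le L/8$, the
$m$-characteristic $\gamma_h$ with $\gamma_h(T)=L/2+h$ is defined on $[0,T]$ and
stays in $[L/8,7L/8]$. Set
\[
w:=l_m(u)u_x,\qquad Q(h):=\frac1h\int_{L/2}^{L/2+h}w(T,x)\,dx .
\]
Let $M$ be a large integer, $\ell_l:=TM^{-l}$ and $h_l:=\ell_l/\sqrt M$. In this
proof constants may depend on $\de$ and $T$, but not on $u$ or $M$. We claim that
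\begin{equation}\label{claim}
|Q(2h_l)-Q(h_l)|\le CM^{-1/2}\qquad\text{for some } l\in\{1,\dots,M^2\}.
\end{equation}

\emph{Step 1: choice of $l$.} Let $z(t):=u(t,\gamma_0(t))$, and let $z_l$ be its
piecewise affine interpolant with mesh $\ell_l$. The functions
$\dot z_{l+1}-\dot z_l$ are orthogonal in $L^2(0,T)$, and the sum of their squared
norms is at most $\|\dot z\|_{L^2}^2$. We may thus fix $l\le M^2$ such that
$\|\dot z_{l+1}-\dot z_l\|_{L^1}\le C/M$. Write $\ell=\ell_l$. For each interval $I$
of this mesh,
\[
e_I:=\sup_I|z-z_l|\le C\ell_{l+1}+\int_I|\dot z_{l+1}-\dot z_l|,
\qquad\text{whence}\quad \sum_Ie_I\le C/M .
\]

\emph{Step 2: averages between two characteristics.} Let $h\in\{h_l,2h_l\}$ and
\[
W(t):=\frac1h\int_{\gamma_0(t)}^{\gamma_h(t)}w\,dx,\qquad
J(t):=\frac{\gamma_h(t)-\gamma_0(t)}h,\qquad X:=(W,J)^{tr}.
\]
We have $|\dot J|\le CJ$ and $J(T)=1$, so $X$ is bounded. View $l_m$ as a one-form.
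Its pull-back $u^*l_m=w\,(dx-\la_m\,dt)$ vanishes along $m$-characteristics.
Stokes' formula, which holds for $C^1$ maps $u$ by approximation, gives
\begin{equation}\label{stokes}
W(t_2)-W(t_1)=\frac1h\iint_{t_1<t<t_2,\ \gamma_0<x<\gamma_h}u^*(dl_m),
\end{equation}
with the orientation $dt\wedge dx$. In particular $X$ is uniformly Lipschitz.

\emph{Step 3: one interval $I=[t_0,t_0+\ell]$.} A superscript $0$ denotes
evaluation at $z(t_0)$. Let $\pi_i:=l_i^0u$. Within distance $O(\ell)$ of
$(t_0,\gamma_0(t_0))$,
\begin{equation}\label{frozen}
(\pa_t+\la_j^0\pa_x)\pi_j=O(\ell),\qquad d\pi_m=w\,(dx-\la_m^0dt)+O(\ell).
\end{equation}
Let $I':=[t_0+C_1h,\ t_0+\ell-C_1h]$ and
$\Sigma:=\{t\in I',\ \gamma_0\le x\le\gamma_h\}$. If $C_1$ is large, the line of
speed $\la_j^0$ through $(t,x)\in\Sigma$ meets $\gamma_0$ at a time $t'\in I$.
Since $\dot\gamma_0=\la_m^0+O(\ell)$ on $I$,
\[
(\la_m^0-\la_j^0)(t'-t_0)=x-\gamma_0(t_0)-\la_j^0(t-t_0)+O(\ell^2).
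\]
By \eqref{frozen}, $\pi_j(t,x)=l_j^0z_l(t')+O(e_I+\ell^2)$. Therefore, on $\Sigma$,
\begin{equation}\label{aff}
\pi_j=\text{const}+\xi_j\,(x-\la_j^0t)+E_j,\qquad |E_j|\le C(e_I+\ell^2),
\end{equation}
where $\xi_j:=l_j^0\dot z_l|_I/(\la_m^0-\la_j^0)$ is bounded and independent of $h$.

Now $u^*(dl_m)=\sum_{i<i'}dl_m(r_i,r_{i'})^0\,d\pi_i\wedge d\pi_{i'}+O(\ell)$. The
perimeter of $\Sigma$ is $O(\ell)$. So, for any $C^1$ function $\pi$ with bounded
gradient,
\[
\iint_\Sigma dE_j\wedge d\pi=\oint_{\pa\Sigma}E_j\,d\pi=O\big(\ell(e_I+\ell^2)\big).
\]
Up to this error we may replace, one after the other, each $d\pi_j$ by
$\xi_j(dx-\la_j^0dt)$. By \eqref{frozen}, the integrand of \eqref{stokes} then
becomes $(b_1w+b_2+O(\ell))\,dt\wedge dx$, where $b_1,b_2$ are bounded constants
independent of $h$. Similarly, with $g_i:=(\nabla\la_m\cdot r_i)^0$, we deduce from
\eqref{aff} that on $I'$
\[
\dot J=\frac1h\int_{\gamma_0}^{\gamma_h}\sum_ig_i\,\pa_x\pi_i\,dx+O(\ell)
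=g_mW+J\sum_jg_j\xi_j+O\Big(\ell+\frac{e_I+\ell^2}h\Big).
\]
As $X$ is Lipschitz and $|I\setminus I'|=O(h)$, we obtain
\[
X(t_0+\ell)=(\mathrm{Id}+\ell\,\mathcal M_I)X(t_0)
+O\Big(h+\frac\ell h\,(e_I+\ell^2)\Big),
\]
with a bounded matrix $\mathcal M_I$ independent of $h$.

\emph{Step 4: proof of \eqref{claim}.} There are $T/\ell$ intervals,
$\ell\le T/M$, and $\ell/h$ is of order $\sqrt M$. So the errors add up to
$O(M^{-1/2})$. Products of the matrices $\mathrm{Id}+\ell\mathcal M_I$ are bounded.
Hence $X(T)=\mathcal MX(0)+O(M^{-1/2})$, with the same bounded matrix $\mathcal M$
for both values of $h$. The two vectors $X(0)=(0,J(0))^{tr}$ are parallel. The
determinant of the two vectors $X(T)=(Q(h),1)^{tr}$ is therefore $O(M^{-1/2})$,
which is \eqref{claim}.

\emph{Step 5: a target which is not reached.} Let $\vartheta:[0,L]\to[0,\nu']$ be
smooth and supported in the disjoint intervals $[L/2+h_l,L/2+2h_l]$,
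$1\le l\le M^2$, with mean value $\nu'/2$ on each. Let
$\psi(x):=\Phi_m(\int_0^x\vartheta)(0)$. We have $\|\psi\|_{C^1}\le\nu$ for some
$\nu'>0$ independent of $M$. So some $u$ as above ends at $\psi$. Then
$w(T,\cdot)=\vartheta$, and $Q(2h_l)\ge\nu'/4$, $Q(h_l)\le2\nu'/M$ for every
$l\le M^2$. For large $M$ this contradicts \eqref{claim}.
\end{proof}

The second obstruction is the classical Riccati mechanism of wave breaking
\cite{John}. The point is that no control of size $\de$ can prevent it.

\begin{prop}\label{break}
Assume that $g=\nabla\la_m(0)\cdot r_m(0)\ne0$, and let $\vep=\de^\omega$ be as in
Section 2. If $(\de,T,\nu)$ is admissible, then $\nu\le C\vep$.
\end{prop}

\begin{proof}
Take $\varphi(x)=\psi(x)=-c\nu\operatorname{sgn}(g)\,(x-L/2)\,r_m(0)$. Repeating a
controlled solution periodically, we get a $C^1$ solution for all $t\ge0$ with
$\|u(t,\cdot)\|_{C^1}\le\de$. In particular $|Y|+|Y_x|\le C$.

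Follow the $m$-characteristic from $(0,L/2)$, where $U=0$. As long as $|S|\le1$,
\eqref{hor} and \eqref{small} give $\dot U=O(1)$, $\dot S=O(\vep)$ and
$\la_m=O(\vep)$. So for $t\le c_2/\vep$, with $c_2>0$ fixed, we have $|S|\le1$ and
the characteristic stays in $(0,L)$. Let $w_m:=\tl_m(\cA)U_x$, so that
$U_x=w_me_m+O(1)$. By \eqref{row}, $\pa_S\cA_{mm}=\vep(g+O(\de))$. Hence \eqref{w},
\eqref{struct} and \eqref{lm} yield
\[
\dot w_m=-\vep\,(g+O(\de))\,w_m^2+O\big(\vep(1+|w_m|)\big).
\]
The function $\xi:=-\operatorname{sgn}(g)w_m$ starts from $c\nu/\vep$. If
$\nu/\vep$ is large, then $\dot\xi\ge\vep|g|\xi^2/2$, and $\xi$ blows up before the
time $C/\nu<c_2/\vep$. This is impossible.
\end{proof}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

Both upper bounds on the time rest on the symmetry argument of \cite{CGW}. Suppose
that every datum of size $\nu$ can be driven, in a time $T_1$ and with $U$ bounded
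in $C^1$, to within $\eta_0$ of a state $\ov U$ as in Proposition \ref{LR}. Do this
for $\varphi$ and for $\psi(L-\cdot)$. Reverse the second solution by
$(t,x)\mapsto(T-t,L-x)$, and join the two by Proposition \ref{LR}. The result is of
class $C^1$, since at each junction the equation determines $u_t$. Thus
\begin{equation}\label{glue}
(C\de,T,\nu)\text{ is admissible for every } T\ge2T_1+9L/|\la_m(\ov U)|.
\end{equation}
Replacing $\de$ by $\de/C$ only changes the constants in our statements.

\medskip\noindent{\bf Proof of Theorem \ref{thm2}:}
(i) Take $\omega=1$ and let $s$ attain the minimum $\Theta(\de)$. By Propositions
\ref{sizes} and \ref{climb}, a chain of at most $C(1+\tau(\de,s))$ arcs leads from
$0$ to a point where $|\la_m|\ge c\Lambda(\de,s)$. Apply Propositions \ref{traj}
and \ref{stab} with $\nu$ small enough, depending on $\de$. Then \eqref{glue} gives
$T(C\de)\le C\Theta(\de)$.

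Conversely, let $(\de,T,\nu)$ be admissible and let $z=(y,s)$ be given by
Proposition \ref{trap}. Since $\la_m(z)=O(\de)$, we have $T\ge c/\de\ge1$. Let
$s_*$ be the point of $[\de^k,\de]$ nearest to $\max|s|$, so that $|s|\le Cs_*$. By
Proposition \ref{sizes}, $|\dot s|\le CV(\de,|s|)$ and
$|\la_m(z)|\le C\Lambda(\de,s_*)$. As $\tau(\de,\de^k)\le1$, it follows that
\[
\tau(\de,s_*)\le CT+1,\qquad L/8\le CT\Lambda(\de,s_*).
\]
Hence $\Theta(\de)\le CT$. Proposition \ref{Theta} concludes.

(ii) By analyticity $f_j(y,0)\equiv0$, so small solutions of \eqref{ode} stay in
$\{s=0\}$. Then (H) forces $a_0<\infty$, and Proposition \ref{trap} gives
$T(\de)\ge c\de^{-a_0}$. For the upper bound, argue as in (i) with coordinate arcs
leading to a point $(y,0)$, $|y|\le\de$, where $|\la_m|\ge c\de^{a_0}$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm1}:}
By Proposition \ref{brackets}, $\kappa$ is finite. Take $\omega=\kappa$, that is,
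$\vep=\de^\kappa$.

(ii) Under (H1) we have $\kappa=1$ and $\sigma=0$. The bound $\nu\le\de$ is
obvious, and Proposition \ref{trap} gives $T\ge c/\de$. If (H1) fails, apply
Proposition \ref{brackets}, Theorem \ref{thm2}(i) and Proposition \ref{break}.

(i) A datum of size $\nu\le\de$ has size at most $C\nu/\vep$ in the unknown $U$.
Suppose first that $\sigma=0$. There is a chain of at most $C/\vep$ arcs, bounded
in $U$, from $0$ to a state where $|\la_m|\ge c_0\vep$, with $c_0$ independent of
$\de$. Indeed, if $\kappa=a_0$, coordinate arcs suffice. Otherwise
$\kappa=k/2<a_0$ and $g\ne0$. We then go to $(0,\vep)$ by Proposition \ref{climb},
noting that $\tau(\de,\vep)\le\vep\de^{-k}=1/\vep$. Along this chain, Proposition
\ref{stab} multiplies distances by a bounded factor. So \eqref{glue} applies with
$T_1\le C/\vep$ and $\nu=c\vep$.

Suppose now that $\sigma=1$, so that $\vep=\de^{p_1}$ and $g\neq0$. If
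$\nu\le c\vep$, the data have size at most $\eta_1$ in the unknown $U$. Follow
$\lceil C_2|\log\de|\rceil$ blocks of Proposition \ref{damp}. This brings the data
to within $\de^{C_2\log2}\eta_1$ of a state $(0,\pm s_0)$, $0\le s_0\le\vep$. From
there go to $(0,\pm\vep)$ by Proposition \ref{climb}. Since
\[
\tau(\de,\vep)\le\int_0^\vep\frac{ds}{\de^k+\vep s}\le\frac{C|\log\de|}\vep ,
\]
Proposition \ref{stab} multiplies the distance by at most $\de^{-C}$, with $C$
independent of $C_2$. For large $C_2$, the final distance is less than $\eta_0$. At
the final state $|\la_m|\ge|g|\vep/2$. So \eqref{glue} applies with
$T_1\le C|\log\de|/\vep$ and $\nu=c\vep$. \qed

\section{Some models}\label{models}

We denote by $\nu(\de)$ the supremum of the $\nu$ such that $(\de,T,\nu)$ is
admissible for some $T$.

\medskip\noindent{\bf Model 1:} The systems of \cite[Section 4]{CGW}. These are the
Saint-Venant equations, isentropic and full gas dynamics with $1<\gamma<3$, and two
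traffic flow models. Condition (H1) is verified there at the equilibria
considered. Hence $T(\de)\asymp1/\de$ and $\nu(\de)\asymp\de$.

\medskip\noindent{\bf Model 2:} A barotropic gas with density $\varrho$, velocity
$v$ and analytic sound speed $\mathsf c(\varrho)>0$, at a sonic state
$v^*=\mathsf c(\varrho^*)$. Here $n=2$, so $k=\infty$. With $\la_1=v-\mathsf c$ and
$r_2=(1,\mathsf c/\varrho)^{tr}$ we find
$\nabla\la_1\cdot r_2=-\varrho\,(\mathsf c/\varrho)'$. If $(\mathsf c/\varrho)'$
vanishes exactly to order $a-1$ at $\varrho^*$, then $T(\de)\asymp\de^{-a}$. For
the pressure $\varrho^2/2+\varrho^4/4$ and $\varrho^*=1$, this gives
$T(\de)\asymp\de^{-2}$.

\medskip\noindent{\bf Model 3:} A slow wave forced by two transport equations:
\[
\pa_tu_1-\pa_xu_1=0,\qquad
\pa_tu_2+\la\,\pa_xu_2=(1+\la)f\,\pa_xu_1,\qquad
\pa_tu_3+\pa_xu_3=0,
\]
where $\la=\la(u_2)$, $\la(0)=0$, $f=f(u_2,u_3)$ and $f(u_2,0)=0$. The speeds are
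$-1,\la,1$, and $r_1=(1,f,0)^{tr}$, $r_2=e_2$, $r_3=e_3$. The coordinates
\eqref{coord} are $(y_1,s,y_3)=u$, and $f_1=f$, $f_3=0$. For $\la=u_2$, Theorem
\ref{thm1} gives:
\[
\begin{array}{c|c|c|c}
f& \text{bracket length} &T(\de)\asymp&\nu(\de)\asymp\\ \hline
u_3^{k-1}& k\ge2&\de^{-k/2}&\de^{k/2}\\
u_3^{k-1}+u_2u_3& k\ge5&\de^{-2}|\log\de|&\de^{2}
\end{array}
\]
The first line shows that no power of $\de$ bounds the time or the size of the data
for all polynomial $3\times3$ systems satisfying (H3). In the second line the
cycles make $u_2$ grow exponentially, at a rate of order $\de^2$, from
$\de^{k-2}$ to $\de^2$. This is the origin of the logarithm. Finally, for
$\la=u_2^2$ and $f=u_3^3$, condition (H3) fails and Theorem \ref{thm2} gives
$T(\de)\asymp\de^{-8/3}$.

\appendix
\section{Proof of Proposition \ref{Theta}}

Write $s=\de^e$ with $1\le e\le k$, and let $H(e):=\min_{\cN}(a+be)$. Since
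$H\le kd$, only pairs with $a+b\le N_0$ matter. Hence $\Lambda\asymp\de^{H(e)}$.
The function $H$ is continuous and nondecreasing, $H(1)=d$, and $H(e)\ge k-e$ if
and only if $e\ge k-\mu$.

If $\mu\ge k-1$, a pair with $a+b=d$ gives $(1+b)\mu\le d+(k-1)b\le d+\mu b$, so
that $\mu\le d$. If $\mu<k-1$, then $H(k-\mu)=\mu$, so that $d\le\mu$. In both cases
\begin{equation}\label{minmax}
\min_e\max\{k-e,H(e)\}=\max\{d,\mu\}.
\end{equation}

We now estimate $\tau$. One always has $\tau\le\de^{e-k}$. Let $\theta:=k-\rho$.
For $e\ge\theta$, every term of $V$ is at most $\de^k$, so $\tau\asymp\de^{e-k}$.
If $\theta>1$ and $s=\de^\theta x$ with $1\le x\le\de^{1-\theta}$, then
\[
V=\de^k\sum\de^{p+q\theta-k}x^q .
\]
The exponents $p+q\theta-k$ are nonnegative. They vanish exactly for $(k,0)$ and
for the pairs attaining $\rho$. If one of the latter has $q\ge2$, then
$V\ge\de^kx^2$ and $\tau\asymp\de^{-\rho}$. Otherwise $V\ge\de^kx$, and
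$V\le C\de^kx$ for $x\le\de^{-c}$; hence $\tau\asymp\de^{-\rho}(1+\log x)$. Let
$\sigma_0:=1$ if $\rho<\infty$ and every pair attaining $\rho$ has $q=1$, and
$\sigma_0:=0$ otherwise. We have shown that
\[
\tau\asymp\de^{-\min\{k-e,\rho\}}\big(1+\sigma_0(\theta-e)_+|\log\de|\big).
\]
By \eqref{minmax},
\[
\min_e\max\{\min\{k-e,\rho\},H(e)\}=\min\{\max\{d,\mu\},\max\{d,\rho\}\}=\kappa .
\]
Thus $\Theta\ge c\de^{-\kappa}$ always, and $\Theta\asymp\de^{-\kappa}$ if
$\sigma_0=0$.

Let $\sigma_0=1$. If $\kappa=\max\{d,\mu\}$, the bound $\tau\le\de^{e-k}$ and
\eqref{minmax} give $\Theta\le C\de^{-\kappa}$. Otherwise $\mu>\max\{d,\rho\}$, and
in particular $\mu<k-1$. If $d>\rho$, the choice $e=1$ gives
$\Theta\le C\de^{-d}=C\de^{-\kappa}$.

There remains the case $d\le\rho<\mu$, in which $\kappa=\rho$ and $\sigma=1$. The
choice $e=1$ gives $\Theta\le C\de^{-\rho}|\log\de|$. Conversely, if $e\ge k-\mu$,
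then $1/\Lambda\ge c\de^{-\mu}$. If $e<k-\mu$, then $\theta-e>\mu-\rho$ and
$\tau\ge c\de^{-\rho}|\log\de|$. So $\Theta\asymp\de^{-\rho}|\log\de|$. \qed

\begin{thebibliography}{00}
\bibitem{Coron} J.-M. Coron, Global asymptotic stabilization for controllable
systems without drift, Math. Control Signals Systems 5 (1992), pp. 295--312.
\bibitem{CGW} J.-M. Coron, O. Glass, Z. Wang, Exact boundary controllability for
1-D quasilinear hyperbolic systems with a vanishing characteristic speed, SIAM J.
Control Optim. 48 (2009), pp. 3105--3122; arXiv:0902.2568 (whose numbering we use).
\bibitem{Dorronsoro} J. R. Dorronsoro, A characterization of potential spaces,
Proc. Amer. Math. Soc. 95 (1985), pp. 21--31.
\bibitem{Glass} O. Glass, On the controllability of the 1-D isentropic Euler
equation, J. Eur. Math. Soc. 9 (2007), pp. 427--486.
\bibitem{Gugat} M. Gugat, Boundary controllability between sub- and supercritical
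flow, SIAM J. Control Optim. 42 (2003), pp. 1056--1070.
\bibitem{Hormander} L. H\"ormander, \emph{Lectures on Nonlinear Hyperbolic
Differential Equations}, Springer, Berlin, 1997.
\bibitem{HuWang} L. Hu, Z. Wang, On boundary control of a hyperbolic system with a
vanishing characteristic speed, ESAIM Control Optim. Calc. Var. 22 (2016),
pp. 134--147.
\bibitem{Jean} F. Jean, Entropy and complexity of a path in sub-Riemannian
geometry, ESAIM Control Optim. Calc. Var. 9 (2003), pp. 485--508.
\bibitem{John} F. John, Formation of singularities in one-dimensional nonlinear
wave propagation, Comm. Pure Appl. Math. 27 (1974), pp. 377--405.
\bibitem{LiRao} T.-T. Li, B. Rao, Exact boundary controllability for quasilinear
hyperbolic systems, SIAM J. Control Optim. 41 (2003), pp. 1748--1755.
\bibitem{LiYu} T.-T. Li, L. Yu, Exact controllability for first order quasilinear
hyperbolic systems with zero eigenvalues, Chinese Ann. Math. Ser. B 24 (2003),
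pp. 415--422.
\bibitem{LiYuBook} T.-T. Li, W.-C. Yu, \emph{Boundary Value Problems for
Quasilinear Hyperbolic Systems}, Duke University Mathematics Series V, 1985.
\bibitem{NSW} A. Nagel, E. M. Stein, S. Wainger, Balls and metrics defined by
vector fields I: Basic properties, Acta Math. 155 (1985), pp. 103--147.
\bibitem{Tartar} L. Tartar, Compensated compactness and applications to partial
differential equations, in \emph{Nonlinear Analysis and Mechanics: Heriot-Watt
Symposium IV}, Pitman, 1979, pp. 136--212.
\bibitem{WangYang} Z. Wang, W. Yang, Backstepping stabilization of a hyperbolic
system with a zero characteristic speed, arXiv:2610.10835.
\bibitem{ZLH} Y. Zhuo, Z. Liu, F. Huang, A geometric characterization of boundary
controllability for hyperbolic conservation laws, arXiv:2612.50524.
\end{thebibliography}
\end{document}
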